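# Sparse Equisigned PCA Beyond Rank One: Minimax Bounds Without an Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a noisy rank-one matrix has an equisigned and well spread right singular vector, its row sums recover the sparse left singular vector far below the eigen-SNR at which the SVD fails. Prasadan, Nadakuditi and Paul asked whether this extends to higher rank. We consider a $p\times n$ signal of rank $r\ge2$ in Gaussian noise of known variance $1/n$. Its singular values lie in $[\theta,2\theta]$ and may coincide, its right singular vectors are equisigned, and its left singular vectors occupy at most $s$ rows, where $s\ge 2r$. With $d=s\log(ep/s)$, we show that the minimax mean squared error per left singular vector is governed by
$$\min\Big\{1,\ \frac{d}{n\theta^2}+\frac{1}{1+r\theta^2}\log\Big(1+\frac{d}{n\theta^4}+\frac1{n\theta^6}\Big)\Big\}.$$
This rate is exact up to constants if $r$ is bounded, if $p/s$ is bounded, or if $d\theta^2\le1$. It is always exact up to a factor $\log(ep/s)$. In fixed dimension, the signal strength needed jumps from $n^{-1/2}$ at rank one to $n^{-1/6}$ at rank two. Once $r\theta^2$ is large, the sign constraint helps again. The upper bound is attained by an exponential-time estimator that knows $r$, $s$ and $\theta$.

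## 1 Introduction

Principal component analysis (PCA) by the singular value decomposition (SVD) fails in high dimensions once the eigen-SNR drops below a critical level [2]. Sparsity of the left singular vector $u$ lowers that level [3]. Prasadan, Nadakuditi and Paul [1] showed that it can fall much further if the right singular vector $v$ is *equisigned*, meaning that its non-zero entries share one sign. For a flat $v$, their sum-SEPCA algorithm detects coordinates with $|\theta u_i|$ of order $\sqrt{\log p/n}$, while sums of squares need roughly $n^{-1/4}$.

Section 6.3 of [1] asks what happens at higher rank. It observes that the right singular vectors must then have disjoint supports, and gives a rank-two example in which a row sum cancels. That example defeats one statistic. It leaves open what the best procedure can do.

Earlier minimax theory for higher-rank sparse PCA either assumes separated eigenvalues [3] or estimates the principal subspace [4, 5, 6]. Cai, Li and Ma [7] put a sign constraint on the factor being estimated, and find that at bounded rank it does not change the rate for the subspace. Our constraint is on the other factor, and it makes the individual singular vectors identifiable even when all singular values are equal. The same structure appears in orthogonal non-negative matrix factorization, where approximation algorithms have been studied [8].

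One may ask whether the problem is covered by results on factor rotation or Gaussian mixtures. The theory of varimax rotation [9, 10], which includes minimax rates in [10], assumes independent random leptokurtic factors. Ours are deterministic, disjointly supported and of arbitrary shape. The mixture rates of [11] are for a fixed number of centres. With many centres, the error available from labelled data is attained, or nearly attained, when the centres are sufficiently separated [12, 13]. Our high-rank regime is a relative of that phenomenon. Here, however, every column has its own unknown amplitude, and we seek the rate at every noise level.

Our contribution is a pair of minimax bounds for every rank $r\ge 2$ and every eigen-SNR, under the assumptions of Section 2. They have two consequences.

- **At rank two the gain of sum-SEPCA is lost for every procedure.** Recovering the individual vectors, or their supports, can require signal strength $n^{-1/6}$. This is worse even than the rank-one guarantee for $\ell_2$-SEPCA. It already happens for right singular vectors that are flat on large supports, which is the best case in [1].
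- **At high rank the sign constraint helps again.** Once $r\theta^2$ is large, most of the vectors can be recovered below the usual sparse PCA threshold, whatever the shapes of the right singular vectors.

Several ingredients are borrowed. Bounding divergences by matching moments is standard [11, 14], and the sixth power of the signal strength is familiar from other problems identified by third moments [14, 15]. Reweighting observations to separate eigenvalues goes back to Cardoso [16]; see also [17]. Splitting the data by adding noise is used in [5], and our subspace step is in the spirit of [6]. The new steps are the orthogonal, equisigned hard instances, and a choice of weights that isolates one component regardless of the shapes of the others (Lemma 5).

Section 2 sets out the model and Section 3 the estimator. Section 4 states the results, Section 5 explains them geometrically, and Section 6 concludes. The proofs are in the appendices.

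## 2 Problem Formulation

We observe the $p\times n$ matrix
$$X=\sum_{k=1}^r\theta_ku_kv_k^T+\sigma G,\tag{1}$$
where $G$ has independent $\mathcal N(0,1/n)$ entries. As in [1], $\sigma$ is known. We set $\sigma=1$; otherwise $\theta$ should be read as $\theta/\sigma$. Throughout,
$$2\le r\le n,\qquad 2r\le s\le p,\qquad \theta>0.\tag{2}$$
The parameter class $\Theta$ consists of the signals for which:

- $U=[u_1,\dots,u_r]$ has orthonormal columns and at most $s$ non-zero rows;
- $v_1,\dots,v_r$ are orthonormal and equisigned;
- $\theta\le\theta_k\le2\theta$ for every $k$.

Changing the signs of $u_k$ and $v_k$ together, we take $v_k\ge0$. We write
$$\lambda^2=n\theta^2,\qquad d=s\log(ep/s).$$
The letters $c,C$ denote positive absolute constants that may change from line to line. For a matrix, $\|\cdot\|$ is the operator norm. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

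### 2.1 Motivation: Reweighting Preserves the Singular Vectors

Write $Y=\sqrt nX=S+Z$, where $Z$ is standard Gaussian. The supports $J_k$ of the $v_k$ are disjoint. For $j\in J_k$, column $j$ of $S$ is therefore $S_j=a_ju_k$, with $a_j=\sqrt n\,\theta_kv_{kj}>0$. All other columns vanish. Hence, for every diagonal matrix $D$,
$$M(D):=SDS^T=\sum_{k=1}^r\mu_ku_ku_k^T,\qquad \mu_k=\sum_{j\in J_k}D_ja_j^2.\tag{3}$$
Weights move the eigenvalues and leave the eigenvectors in place. A missing eigengap can thus be created, provided that suitable weights can be found from the data.

### 2.2 Problem Statement

For unit vectors let $L(x,y)=\min_\pm\|x\mp y\|_2^2\le2$, which is the loss of [1]. For a list $\widehat U$ of $r$ unit vectors, put
$$L(\widehat U,U)=\min_\pi\frac1r\sum_{k=1}^rL(\widehat u_{\pi(k)},u_k),$$
where $\pi$ ranges over permutations. The square root of $L$ satisfies the triangle inequality. We study
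$$R=\inf_{\widehat U}\sup_\Theta\mathbb E\,L(\widehat U,U),$$
where the infimum is over all estimators, including randomized ones.

## 3 Proposed Algorithm

Mix $Y$ with four artificial standard Gaussian matrices, using a $5\times5$ orthogonal matrix whose first column is constant. This gives five independent observations of $S/\sqrt5$ in standard noise. Rescaling $\theta$ by a constant changes our rates only by a constant. In this section and in Appendix B, we therefore assume that independent copies $Y^m=S+Z^m$, $m=1,\dots,5$, are given.

For $J\subseteq[n]$, $w\in\mathbb R^p$ and $\varepsilon\in\{0,1\}^n$, define the weights $D=D(J,w,\varepsilon)$ and the matrix $A(D)$ by
$$D_j=\mathbf 1\{j\in J\}\big(\mathbf 1\{\langle w,Y^1_j\rangle\ge0\}-\varepsilon_j\big),\qquad A(D)=\operatorname{sym}\big(Y^2D(Y^3)^T\big).$$
Here $\operatorname{sym}$ denotes the symmetric part. Given $D$, the mean of $A(D)$ is $M(D)$.

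Let $A$ be symmetric, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$. We use three further definitions.

- $\operatorname{gap}(A)=(\nu_1-2\max(\nu_2,0))_+$. This is 3-Lipschitz in the operator norm.
- $\|A\|_{(2s)}$ is the largest norm of a principal submatrix of order at most $2s$.
- $\Pi(A)$ is a symmetric matrix supported on an $s\times s$ principal block that is nearest to $A$ in $\|\cdot\|_{(2s)}$.

If a symmetric $M$ is supported on such a block, then
$$\|\Pi(A)-M\|=\|\Pi(A)-M\|_{(2s)}\le2\|A-M\|_{(2s)}.\tag{4}$$

The estimator has two stages. At low rank, the first stage reduces the row space. It computes the projection $\widehat P$ onto the top $r$ eigenvectors of $\Pi(\operatorname{sym}(Y^4(Y^5)^T))$.

At high rank, the first stage screens the columns. Fix a $1/2$-net $\mathcal W$ of the $s$-sparse unit vectors, with $|\mathcal W|\le\binom ps5^s$, and form the sets
$$J(w_0,\tau)=\{j:\langle w_0,Y_j^4\rangle\ge\tau\},\qquad w_0\in\mathcal W,\quad\tau\in\{0,1,\dots,r\}.$$
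There are at most $e^{4d}$ of them.

**Table 1.** Settings for Algorithm 1.

| Case | Sets $J$ | Vectors $w$ | Matrix $\widehat M$ | $h$ |
|---|---|---|---|---|
| Low rank, $r\theta^2\le1$ | $[n]$ | range of $\widehat P$ | $\widehat PA(D)\widehat P$ | $r$ |
| High rank, $r\theta^2>1$ | all $J(w_0,\tau)$ | $s$-sparse | $\Pi(A(D))$ | $d$ |

**Algorithm 1** (Reweighted SEPCA)

1. List $\{0,1\}^n$ in uniformly random order as $\varepsilon^1,\varepsilon^2,\dots$, and set $h_i=h+\log i$.
2. Form all *candidates* $(J,i,D)$, where $D=D(J,w,\varepsilon^i)$ and $J,w$ are as in Table 1. There are finitely many.
3. Give each candidate the score $\eta/\operatorname{gap}(\widehat M)\in(0,\infty]$, where $\eta^2=(|J|+\lambda^2+h_i)h_i$.
4. Visit the candidates in order of increasing score. Keep the top unit eigenvector of $\widehat M$ if its inner product with every vector already kept is at most $1/2$ in absolute value.
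5. Stop when $r$ vectors have been kept. If the candidates run out first, complete the list arbitrarily.

### 3.1 Computational Complexity

Algorithm 1 takes exponential time and uses $r$, $s$ and $\theta$. Its purpose is to show how tight the lower bound is. It needs no information about the shapes or support sizes of the $v_k$.

## 4 Main Results

For $q\ge1$, define
$$\Psi(q)=\min\Big\{1,\ \frac{q}{n\theta^2}+\frac{1}{1+r\theta^2}\log\Big(1+\frac{q}{n\theta^4}+\frac1{n\theta^6}\Big)\Big\}.$$

**Theorem 1.** *Consider the model (1) over the class $\Theta$, and assume (2).*

*a. The minimax risk satisfies*
$$R\ge c\max\{\Psi(s),\ \Psi(d)/r\}.$$
*This remains true if every $v_k$ is required to be constant on its support and to have at least $cn/r$ non-zero entries.*

*b. Algorithm 1 satisfies*
$$\sup_\Theta\mathbb E\,L(\widehat U,U)\le C\,\Psi(d).$$

Parts a and b are proved in Appendices A and B.

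By concavity, $\Psi(d)\le\log(ep/s)\Psi(s)$. The two bounds therefore differ by a factor of at most $C\min\{r,\log(ep/s)\}$. They agree up to constants in three cases.

- If $p/s$ is bounded, and in particular if there is no sparsity, then $R\asymp\Psi(p)$ for all $n,r,\theta$ satisfying (2).
- If $r$ is bounded, then
$$R\asymp\min\Big\{1,\ \frac d{n\theta^2}+\frac d{n\theta^4}+\frac1{n\theta^6}\Big\}.$$
- If $d\theta^2\le1$, then $R\asymp\min\{1,(n\theta^6)^{-1}\}$, with no dependence on $r$, $s$ or $p$.

For comparison, at rank one with a flat $v$ the row sums have law $\mathcal N(\lambda u,I_p)$. The risk there is of order $\min\{1,d/(n\theta^2)\}$.

### 4.1 The Critical Eigen-SNR

The logarithmic factor does not affect the exponent of the breakdown point.

**Corollary 1.** *Assume (2), and let $n\to\infty$ with $\log p=n^{o(1)}$, $s=n^{a+o(1)}$, $r=n^{b+o(1)}$ and $\theta^2=n^{-g}$, where $0\le b\le a<1$. Put*
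$$g_{crit}=\max\Big\{\min\Big(\frac13,\frac{1-a}2\Big),\ \min(b,1-a)\Big\}.$$
*Then $R\to0$ if $g<g_{crit}$, and $\liminf R>0$ if $g>g_{crit}$.*

At rank one with a flat $v$, the exponent is $1-a$. It falls to $\min\{1/3,(1-a)/2\}$ at rank two, and stays there until $b$ reaches that value. It then rises with the rank. For $b>(1-a)/2$ it exceeds the exponent of the usual sparse PCA threshold $\theta^4\approx s/n$. For $b\ge1-a$ it is back at its rank-one value.

### 4.2 Smallest Detectable Coordinate

The row-sum test of [1] succeeds under a condition on $|\theta u_i|$ alone, whatever the value of $\theta$. The next result gives the best condition of that form for recovering the individual supports at higher rank. Let $\Theta_\beta$ be the part of $\Theta$ on which every non-zero entry of $\theta U$ has magnitude at least $\beta$.

**Corollary 2.** *Fix $r\ge2$ and $s\ge2r$. Let $n\to\infty$ with $p\ge s$ and $\log p\le n$, and put*
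$$\beta_{crit}=n^{-1/6}+\Big(\frac{\log p}n\Big)^{1/4}.$$

*a. Suppose $\beta/\beta_{crit}\to\infty$ and $\theta\ge\beta$. Thresholding the magnitudes of the entries of $\theta\widehat U$ at $\beta/2$ recovers the $r$ supports, up to their order, with probability tending to one uniformly over $\Theta_\beta$.*

*b. Suppose $\beta/\beta_{crit}\to0$ and $\theta=3\beta$. For every procedure, the worst-case probability over $\Theta_\beta$ of recovering the supports is at most $1/2+o(1)$.*

Both corollaries are proved in Appendix C.

## 5 A Geometric View: Why the Rank Matters

Take $r=2$ and $\theta_1=\theta_2$. The second moment of the columns determines the plane of $u_1,u_2$, but no direction within it. The expected row sums give one point inside the quadrant that $u_1,u_2$ generate, with coordinates $\theta_k\|v_k\|_1$.

At rank one the corresponding cone is a ray, and one point determines it. A quadrant, in contrast, can be rotated while the point stays inside, because the unknown support sizes absorb the change in its coordinates. The rotation first shows in the third moment, which has size $\theta^3$ against noise $n^{-1/2}$. This produces the term $1/(n\theta^6)$.

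The role of $\|v_k\|_1$ is reversed as a result. For $r\theta^2\le1$, inequality (13) below gives
$$\mathbb E\min_lL(\widehat u_l,u_k)\le C\Big(\frac d{n\theta^4}+\frac{r\|v_k\|_1^2}{n^2\theta^6}\Big).$$
A large $\ell_1$ norm helps sum-SEPCA, but it weakens this bound.

Finally, disjoint supports force $\sum_k\|v_k\|_1^2\le n$. At high rank, most components must put their energy on few columns, and those columns stand out from the noise. Up to a logarithmic factor, only $\theta^{-2}$ components can remain diffuse. This explains the factor $1/(1+r\theta^2)$.

## 6 Conclusions

Theorem 1 shows how far the rank-one results of [1] extend when no eigengap is assumed. Their advantage disappears at rank two for every estimator, and it returns at high rank through a different mechanism.

We have not removed the factor $\min\{r,\log(ep/s)\}$ when both quantities grow and $d\theta^2>1$. We also leave open the rates attainable in polynomial time, the case $s<2r$, and the error of the worst component when $r$ grows.

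## Appendix A. Proof of Theorem 1a

### A.1 A Testing Bound and Three Packings

**Lemma 1.** *Let $P_0,\dots,P_N$ and $Q_1,\dots,Q_N$ be probability laws with $Q_i\le N^{1/8}P_i$ and $1+\chi^2(P_i\|P_0)\le N^{1/2}$. For disjoint events $F_i$, we have $N^{-1}\sum_iQ_i(F_i)\le N^{-1/8}$.*

*Proof.* Cauchy–Schwarz gives $Q_i(F_i)\le N^{3/8}P_0(F_i)^{1/2}$, and also $\sum_iP_0(F_i)^{1/2}\le N^{1/2}$. ∎

Fix an integer $1\le m\le r/2$. Call $B=[b_1,\dots,b_m]\in\mathbb R^{p\times m}$ *admissible* if:

- its columns are orthonormal;
- it vanishes in rows $1,\dots,m$ and $2m+1,\dots,r$;
- it has at most $s-r$ non-zero rows after row $r$.

One example is $B_0=[e_{m+1},\dots,e_{2m}]$. Let $U_B$ have the $2m$ *active* columns $(e_k\pm b_k)/\sqrt2$, $k\le m$, and the *passive* columns $e_{2m+1},\dots,e_r$. Then $U_B$ has orthonormal columns and at most $s$ non-zero rows.

**Lemma 2.** *Let $0<\epsilon\le1/4$. In each case below there are admissible $B_1,\dots,B_N$ with*
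$$\|B_i-B_0\|\le2\epsilon,\qquad L(U_{B_i},U_{B_j})\ge\frac{cm\epsilon^2}r\ \ (i\ne j),\qquad\log N\ge\max\{10,5m,cmq\}.$$

*(i) $q=s$.*

*(ii) $q=m\ge2$. In this case every $B_i$ has the same range as $B_0$.*

*(iii) $q=d$ and $m=1$.*

*Proof.* Let $E$ be the space of $(s-r)\times m$ matrices in case (i), and of antisymmetric $m\times m$ matrices in case (ii). Then $\dim E\asymp mq$ and $\dim E\ge\max(1,m/2)$.

A standard Gaussian element of $E$ has operator norm at most $C\sqrt q$ with probability at least $1/2$. By a volume bound, every Frobenius ball of radius $c\sqrt{\dim E}$ has Gaussian measure at most $e^{-11\dim E}$. Take a maximal separated subset of the operator-norm ball and rescale it. This gives at least $e^{10\dim E}$ matrices $W\in E$ with $\|W\|\le1$ and pairwise squared Frobenius distances at least $cm$.

In case (i), put $(I-\epsilon^2W^TW)^{1/2}$ in rows $m+1,\dots,2m$ of $B$, and $\epsilon W$ in rows $r+1,\dots,s$.

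In case (ii), put $e^{\epsilon W}$ in rows $m+1,\dots,2m$. The exponential series gives
$$\|e^{\epsilon W}-e^{\epsilon W'}\|_F\ge(2-e^\epsilon)\,\epsilon\,\|W-W'\|_F.$$

Case (iii) follows from (i) if $p\le Cs$. Otherwise, the sparse Varshamov–Gilbert lemma [18, Lemma 4.10] gives at least $e^{\max(10,cd)}$ unit vectors $W\in\mathbb R^{p-r}$ that are $(s-r)$-sparse and have pairwise squared distances at least $1/2$. Use them as in (i), in rows $r+1,\dots,p$.

In all cases $\|B-B_0\|\le2\epsilon$, and distinct members satisfy $\|B-B'\|_F^2\ge cm\epsilon^2$ and $\langle b_k,b_k'\rangle\ge0$. The largest absolute inner product of $(e_k\pm b_k)/\sqrt2$ with a column of $U_{B'}$ is then $(1+\langle b_k,b'_k\rangle)/2$. Hence $rL(U_B,U_{B'})\ge\|B-B'\|_F^2$. ∎

Suppose that each $Q_i$ is a mixture of laws from $\Theta$ with left factor $U_{B_i}$, and that the hypotheses of Lemma 1 hold. Apply that lemma to the events that $\widehat U$ falls in disjoint balls around the $U_{B_i}$. Since $N^{-1/8}\le1/2$, we obtain
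$$R\ge cm\epsilon^2/r.\tag{5}$$

### A.2 Known Right Singular Vectors

Let every $\theta_k=\theta$, and let the $v_k$ be flat on fixed disjoint sets of size $\lfloor n/r\rfloor$. Let $P_i=Q_i$ be the law of $Y$ with left factor $U_{B_i}$. Then
$$\log(1+\chi^2(P_i\|P_0))=\lambda^2\|B_i-B_0\|_F^2\le4\lambda^2m\epsilon^2,$$
so we may take $\epsilon^2=c\min(1,q/\lambda^2)$ in (5). Case (i) with $m=\lfloor r/2\rfloor$, and case (iii), give
$$R\ge c\min\Big(1,\frac s{\lambda^2}\Big),\qquad R\ge\frac cr\min\Big(1,\frac d{\lambda^2}\Big).\tag{6}$$

Let $K$ be a large absolute constant. If $\theta>1$, then $\Psi(q)\le3\min(1,q/\lambda^2)$. If $\theta\le1$ and $n<Kr$, then $\lambda^2\le Ks$. In both cases (6) proves part a. From now on we assume
$$\theta\le1,\qquad n\ge Kr.$$
In the constructions below, each passive component has singular value $\theta$ and is flat on $\lceil n/(4r)\rceil$ fixed columns of its own. This leaves $n'\ge n/2$ free columns.

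### A.3 Hiding Pairs of Components

Put $\kappa=1/(40m)$ and $t=\lambda^2/(n'\kappa)\le80m\theta^2$. Label the free columns independently. Each of the $2m$ labels $(k,\pm)$ has probability $\kappa$ and gives the column the mean $\sqrt t\,(e_k\pm b_k)$. With the remaining probability the mean is zero. Let $P_B$ be the resulting law of $Y$.

**Membership in $\Theta$.** A label used $j$ times gives $S$ a squared singular value $2tj$. The signal therefore lies in $\Theta$ on the event $\mathcal E$ that all label counts are in $[n'\kappa/2,\,2n'\kappa]$.

Reveal the counts one at a time. While the earlier counts are in range, they use at most $n'/10$ columns. The next count is then binomial, with mean between $0.9n'\kappa$ and $1.1n'\kappa$. By Chebyshev's inequality it is out of range with probability at most $C/(n'\kappa)\le C/K$. For $K$ large enough,
$$\mathbb P(\mathcal E)\ge e^{-m/2}\ge N^{-1/8}.$$
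Let $Q_B$ be the law of $Y$ given $\mathcal E$. Then $Q_B\le N^{1/8}P_B$.

**The divergence.** Let $f_B$ be the density of one free column under $P_B$, and let $\phi$ be the standard Gaussian density. We have $f_{B_0}\ge\phi/2$, and
$$\int\frac{\phi(y-x)\phi(y-x')}{\phi(y)}\,dy=e^{\langle x,x'\rangle}.\tag{7}$$
With $\omega_{kl}=\langle b_k,e_{m+l}\rangle$, these give
$$\chi^2(f_B\|f_{B_0})\le16\kappa^2\Big[e^t\sum_k\big(\cosh t-\cosh(t\omega_{kk})\big)-\sum_{k\ne l}\big(\cosh(t\omega_{kl})-1\big)\Big].$$
For $|\omega|\le1$, the power series and the inequality $1-\omega^{2j}\le j(1-\omega^2)$ show that
$$\cosh t-\cosh(t\omega)\le\tfrac12t^2e^t(1-\omega^2),\qquad\cosh(t\omega)-1\ge\tfrac12t^2\omega^2.$$
Let $\iota=1$ if $B$ and $B_0$ have the same range, and $\iota=0$ otherwise. If $\iota=1$, then $\sum_{k\ne l}\omega_{kl}^2=\sum_k(1-\omega_{kk}^2)$. In either case $\sum_k(1-\omega_{kk}^2)\le\|B-B_0\|_F^2$.

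Since $n'\kappa^2t^2\le2n\theta^4$, taking the product over columns yields, for every admissible $B$,
$$\log\big(1+\chi^2(P_B\|P_{B_0})\big)\le16\,n\theta^4\big(e^{160m\theta^2}-\iota\big)\|B-B_0\|_F^2.\tag{8}$$
Now choose $\epsilon$ so that Lemma 1 applies. With $\iota=1$ in case (ii) and $\iota=0$ in the other cases, (5) becomes
$$R\ge c\,\frac mr\min\Big\{1,\ \frac q{n\theta^4(e^{160m\theta^2}-\iota)}\Big\}.$$

**Three choices of $m$.** In case (i), put $\psi=s/(n\theta^4)$ and
$$m=\min\Big\{\lfloor r/2\rfloor,\ \Big\lceil\frac{\log(e+\psi)}{160\theta^2}\Big\rceil\Big\}.$$
Then $e^{160m\theta^2}\le C(e+\psi)$, and so
$$R\ge c\min(1,\psi)\min\Big\{1,\frac{\log(e+\psi)}{r\theta^2}\Big\}\ge c\min\Big\{1,\frac{\log(1+\psi)}{1+r\theta^2}\Big\}.\tag{9}$$

In case (ii), suppose that $r\ge4$ and $r\theta^2\le1$, and take $m=\lfloor r/2\rfloor$. Then $e^{160m\theta^2}-1\le Cm\theta^2$. This case and case (iii) give, respectively,
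$$R\ge c\min\Big(1,\frac1{n\theta^6}\Big)\quad(r\ge4,\ r\theta^2\le1),\qquad R\ge\frac cr\min\Big(1,\frac d{n\theta^4}\Big).\tag{10}$$

### A.4 Rotating a Single Quadrant

For $0\le\varphi\le2/5$, let $u_1=(\cos\varphi,\sin\varphi)$ and $u_2=(-\sin\varphi,\cos\varphi)$ in the first two coordinates. Let $e_3,\dots,e_r$ be passive. Put $z=(1/2,1/2)$ and $z_k=\langle z,u_k\rangle$. Then $z_k\ge1/4$ and $z_1^2+z_2^2=1/2$.

Let $\xi^2=2\lambda^2/n'\le4\theta^2$. Independently, give each free column the mean $\xi u_k/z_k$ with probability $z_k^2$, for $k=1,2$, and the mean zero otherwise. By Chebyshev's inequality, the signal lies in $\Theta$ with probability at least $1-C/n$. Let $Q_\varphi$ be the law of $Y$ conditioned on that event.

The $j$th moment tensor of a column mean, before conditioning, is
$$T_j(\varphi)=\xi^j\sum_{k=1}^2z_k^{2-j}u_k^{\otimes j}.$$
Thus $T_1=\xi z$ and $T_2=\xi^2I_2$ do not depend on $\varphi$. For $j\ge3$, differentiation gives $\|T_j(\varphi)-T_j(0)\|_F\le(C\xi)^j\varphi$.

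The column density $f_\varphi$ is at least $\phi/2$. Expanding the exponential in (7), we find
$$\chi^2(f_\varphi\|f_0)\le2\sum_{j\ge3}\frac{\|T_j(\varphi)-T_j(0)\|_F^2}{j!}\le C\theta^6\varphi^2.$$
Consequently
$$\mathrm{TV}(Q_\varphi,Q_0)\le\big(e^{Cn\theta^6\varphi^2}-1\big)^{1/2}+C/n.\tag{11}$$
For $\varphi^2=c\min\{1,(n\theta^6)^{-1}\}$ this is at most $1/2$. The loss between the two left factors is at least $c\varphi^2/r$, so the two-point bound gives
$$R\ge\frac cr\min\Big(1,\frac1{n\theta^6}\Big).\tag{12}$$

### A.5 Combining the Bounds

The second bounds in (6) and (10), together with (12), give $R\ge c\Psi(d)/r$.

If $r\theta^2>1$, then $1/(n\theta^6)\le s/(n\theta^4)$, so (6) and (9) give $R\ge c\Psi(s)$. If $r\theta^2\le1$, we also use the first bound in (10), or (12) when $r\le3$.

In every instance used, each $v_k$ is flat on at least $cn/r$ columns. ∎

## Appendix B. Proof of Theorem 1b

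We may assume $d\le\lambda^2$, since otherwise $\Psi(d)=1$. Let $P=\widehat P$ at low rank and $P=UU^T$ at high rank, and put $\rho=\|(I-P)U\|$. Let $\mathcal G$ be the $\sigma$-field generated by $Y^1,Y^4,Y^5$ and the random list.

### B.1 A Uniform Noise Bound

**Lemma 3.** *Fix $J$, $\varepsilon$, $Y^1$, and a family of at most $e^{2h}$ subspaces of dimension at most $2h$, where $h\ge 1$. For $y\ge0$, with probability at least $1-Ce^{-y}$,*
$$|x^T(A(D)-M(D))x|\le C\sqrt{(|J|+\lambda^2+h+y)(h+y)}$$
*for all $w$ and all unit $x$ in the union of the subspaces. Here $D=D(J,w,\varepsilon)$.*

*Proof.* At the cost of a factor 2, restrict $x$ to $1/4$-nets of the unit spheres of the subspaces. There are then at most $e^{Ch}$ choices of $x$ and of a subspace containing $w$. Fix one. The quadratic form equals
$$\sum_{j\in J}D_j\langle x,Y_j^3\rangle\langle x,Z^2_j\rangle+\sum_{j\in J}D_j\langle x,S_j\rangle\langle x,Z_j^3\rangle.$$
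Each sum has the form $\sum_{j\in J}D_jf_jg_j$, where $g$ is standard Gaussian and independent of $f$. Since $\|S\|\le2\lambda$, we have $\|f\|_2\le2\lambda+\sqrt{|J|}+\sqrt{2y'}$ with probability at least $1-e^{-y'}$.

As $w$ varies in its subspace, the sets $\{j:\langle w,Y_j^1\rangle\ge0\}$ have VC dimension at most $2h$. Such a class has $L^2$ covering numbers at most $(2/\epsilon)^{Ch}$ under every probability measure [19, Theorem 8.3.18]. Use the measure proportional to $f_j^2$. Dudley's entropy bound and Gaussian concentration then give, conditionally on $f$,
$$\sup_w\Big|\sum_{j\in J}D_jf_jg_j\Big|\le C\|f\|_2\big(\sqrt h+\sqrt{y'}\big)$$
with probability at least $1-e^{-y'}$. Take $y'=Ch+y$ and apply a union bound. ∎

Let $\Xi$ be the maximum, over all candidates, of $\|\widehat M-PM(D)P\|/\eta$. At low rank, apply Lemma 3 to the range of $\widehat P$. At high rank, apply it to the coordinate subspaces of dimension $\min(2s,p)$ and use (4).

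Replace $y$ by $y+4h+2\log i$ and sum the failure probabilities over $J$ and $i$. This gives $\mathbb P(\Xi>C(1+y)\mid\mathcal G)\le Ce^{-y}$, and hence
$$\mathbb E[\Xi^2\mid\mathcal G]\le C.$$

At high rank, $\rho=0$. At low rank, let $\widetilde M=\Pi(\operatorname{sym}(Y^4(Y^5)^T))$ and $\zeta_0=\|\widetilde M-SS^T\|$. Weyl's inequality gives $\|(I-\widehat P)\widetilde M\|\le\zeta_0$, so
$$\lambda^2\rho\le\|(I-\widehat P)SS^T\|\le2\zeta_0.$$
Lemma 3 with $J=[n]$, $w=0$ and $\varepsilon=0$ covers $D=I$. Apply it to $Y^4,Y^5$ with the coordinate subspaces, and use (4). Since $d\le\lambda^2\le n$ at low rank,
$$\mathbb E\rho^2\le\frac{Cd}{n\theta^4}.$$

### B.2 A Visible Gap Identifies a Singular Vector

**Lemma 4.** *Suppose that $\rho\le1/2$, that $M=U\operatorname{diag}(\mu)U^T$, and that $\widehat M$ is symmetric with $\|\widehat M-PMP\|\le\zeta$. Let $k$ maximize $\mu_k$, and let $\widehat x$ be a top unit eigenvector of $\widehat M$.*

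*a. If $\operatorname{gap}(\widehat M)>0$, then $L(\widehat x,u_k)^{1/2}\le C\big(\rho+\zeta/\operatorname{gap}(\widehat M)\big)$.*

*b. If $\mu_l\le0$ for all $l\ne k$ and $\mu_k\ge12\zeta$, then $\operatorname{gap}(\widehat M)\ge\mu_k/2$.*

*Proof.* Let the columns of $O$ be an orthonormal basis of the range of $P$. The square matrix $O^TU$ has squared singular values in $[1-\rho^2,1]$. By Ostrowski's theorem [20, Theorem 4.5.9], the ordered eigenvalues of $O^TMO$ are the ordered $\mu_l$, each multiplied by a number in $[3/4,1]$. The other eigenvalues of $PMP$ vanish.

In the setting of part b, this gives $\operatorname{gap}(PMP)\ge3\mu_k/4$. The Lipschitz property of the gap completes that part.

For part a we may assume $\operatorname{gap}(\widehat M)\ge6\zeta$, since otherwise the claim is trivial. Then $\operatorname{gap}(PMP)\ge\operatorname{gap}(\widehat M)/2>0$. Let $(\nu,x)$ be the top eigenpair of $PMP$. The Davis–Kahan theorem gives
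$$L(\widehat x,x)^{1/2}\le C\zeta/\operatorname{gap}(\widehat M).$$
The second eigenvalue of $PMP$ is at most $\nu/2$, so $\mu_l\le2\nu/3$ for every $l\ne k$.

Put $z=U^Tx$ and $H=U^TPU$. Since $\nu>0$, we have $Px=x$. The eigenvalue equation gives $H\operatorname{diag}(\mu)z=\nu z$, that is,
$$(\operatorname{diag}(\mu)-\nu I)z=\nu(H^{-1}-I)z.$$
Because $\|H^{-1}-I\|\le4\rho^2/3$, it follows that $\sum_{l\ne k}z_l^2\le16\rho^4\le4\rho^2$. Also $\|z\|_2^2\ge1-\rho^2$. Hence $1-z_k^2\le5\rho^2$, and $L(x,u_k)\le10\rho^2$. ∎

### B.3 Weights That Isolate a Component

Fix $k$, and define
$$\Gamma(J)=\sum_{j\in J\cap J_k}a_j^2\min(1,a_j).$$

**Lemma 5.** *Fix $J$ and a unit vector $w$ with $\langle w,u_k\rangle\ge1/2$ and $\langle w,u_l\rangle=0$ for $l\ne k$. There is an index $i$, determined by $Y^1$ and the random list, with $\mathbb E(\log i)^2\le Cr^2$ and the following property. For $D=D(J,w,\varepsilon^i)$, the eigenvalues in (3) satisfy $\mu_l\le0$ for all $l\ne k$, and*
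$$\mathbb P\big(\mu_k<c\,\Gamma(J)\big)\le C/\Gamma(J).$$

*Proof.* Put $\delta_j=\mathbf 1\{\langle w,Y_j^1\rangle\ge0\}$ and
$$F_l(\varepsilon)=\sum_{j\in J\cap J_l}a_j^2(\varepsilon_j-\tfrac12).$$
Then $\mu_l=F_l(\delta)-F_l(\varepsilon)$. Call $\varepsilon$ *good* if $F_k(\varepsilon)\le0$ and $F_l(\varepsilon)\ge F_l(\delta)$ for all $l\ne k$. Let $i$ be the index of the first good vector in the list.

Let $p_l>0$ be the fraction of vectors $\varepsilon$ with $F_l(\varepsilon)\ge F_l(\delta)$. The supports are disjoint, so the fraction $f$ of good vectors is at least $\frac12\prod_{l\ne k}p_l$.

For $l\ne k$, the $\delta_j$ with $j\in J_l$ are independent fair bits. The $p_l$ are therefore independent $p$-values: $\mathbb P(p_l\le y)\le y$, whatever the amplitudes $a_j$. In particular $\mathbb E\,p_l^{-1/2}\le2$. Given $Y^1$, the mean of $i$ is at most $1/f$. Hence
$$\mathbb E\,i^{1/2}\le\mathbb Ef^{-1/2}\le2^r.$$
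Markov's inequality gives $\mathbb P(\log i>2r+2y)\le e^{-y}$, which proves the moment bound.

Finally, $\mu_k\ge F_k(\delta)$. With sums taken over $J\cap J_k$,
$$\mathbb EF_k(\delta)\ge\sum a_j^2\big(\Phi(a_j/2)-\tfrac12\big)\ge c\,\Gamma(J),\qquad\operatorname{Var}F_k(\delta)\le\sum a_j^4\,\bar\Phi(a_j/2)\le C\,\Gamma(J).$$
Chebyshev's inequality completes the proof. ∎

We now choose $J$ and $w$. Define
$$\alpha_k=\frac\lambda{2\|v_k\|_1},\qquad\gamma_k=\lambda^2\min(1,\alpha_k),\qquad J_k^*=\{j\in J_k:a_j\ge\alpha_k\}.$$
The sum of $a_j^2$ over $J_k\setminus J_k^*$ is at most $\alpha_k\sum_{J_k}a_j\le n\theta_k^2/2$. Hence $\Gamma(J_k^*)\ge\gamma_k/2$. Since $\|v_k\|_1^2\le|J_k|$, we also have
$$\sum_k\alpha_k^{-2}\le4/\theta^2.$$

**Low rank.** Take $J^{(k)}=[n]$. On $\{\rho\le1/2\}$, choose a unit vector $w$ in the range of $\widehat P$ that is orthogonal to the $r-1$ vectors $u_l$, $l\ne k$. Then
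$$\langle w,u_k\rangle^2=\|U^Tw\|_2^2\ge3/4.$$
After a choice of sign, Lemma 5 applies conditionally on $Y^4,Y^5$.

**High rank.** Take $w=u_k$ and $J^{(k)}=J(w_0,\tau)$, where $w_0\in\mathcal W$ satisfies $\langle w_0,u_k\rangle\ge7/8$ and $\tau=\min(r,\lfloor\alpha_k/2\rfloor)$. Lemma 5 applies conditionally on $Y^4$.

The columns $j\in J_k^*$ are omitted from $J^{(k)}$ independently, each with probability at most $\bar\Phi(3a_j/8)\le1/2$. Thus $\Gamma(J^{(k)}\cap J_k^*)$ has mean at least $\Gamma(J_k^*)/2$ and variance at most $C\Gamma(J_k^*)$. It follows that $\Gamma(J^{(k)})\ge\gamma_k/8$ with probability at least $1-C/\gamma_k$.

If $\tau\ge1$, at most $16\lambda^2$ columns have $\langle w_0,S_j\rangle\ge\tau/2$. Hence
$$\mathbb E|J^{(k)}|\le ne^{-\tau^2/8}+16\lambda^2,$$
and this also holds for $\tau=0$. If $\tau=r$, the first term is at most $Cn/r\le C\lambda^2$. Otherwise $\tau^2\ge\alpha_k^2/8-1$. In both cases,
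$$\mathbb E|J^{(k)}|\le C\big(ne^{-\alpha_k^2/64}+\lambda^2\big).$$

At either rank we have found, on $\{\rho\le1/2\}$, a $\mathcal G$-measurable candidate for component $k$. Let $\eta_k$ be its value of $\eta$, and set $\eta_k=0$ if $\rho>1/2$. Let $\mathcal E_k$ be the event that $\rho\le1/2$ and that this candidate has $\mu_k\ge c\gamma_k$. Since $r\le h\le\lambda^2$, Lemma 5 gives
$$\mathbb E\eta_k^2\le C\big(\mathbb E|J^{(k)}|+\lambda^2\big)h,\qquad\mathbb P(\mathcal E_k^c)\le4\,\mathbb E\rho^2+C/\gamma_k.$$

### B.4 The Selection Step

Put $\Delta_k=\rho+\Xi\eta_k/\gamma_k$. Suppose that $\mathcal E_k$ holds and that $\Delta_k\le c_0$, for a small absolute constant $c_0$.

By Lemma 4b, the candidate for $k$ has score at most $C\eta_k/\gamma_k$. By Lemma 4a, its eigenvector is within $C\Delta_k\le1/10$ of $\pm u_k$. Every earlier candidate has a score that is no larger. Its eigenvector is therefore within $C\Delta_k$ of some $\pm u_l$.

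Two such vectors have absolute inner product above $1/2$ exactly when they belong to the same $l$. Up to this point, the algorithm thus keeps one vector for each component that it meets. It either reaches the candidate for $k$, or stops earlier with all $r$ components represented. In both cases it keeps a vector within $C\Delta_k$ of $\pm u_k$.

The vectors matched in this way to different $k$ are distinct. Complete the matching arbitrarily to a permutation $\pi$. For every $k$,
$$L(\widehat u_{\pi(k)},u_k)\le C\Delta_k^2+2\cdot\mathbf 1_{\mathcal E_k^c}.$$
This includes the case $\Delta_k>c_0$, because the loss is at most 2. Take expectations, using $\mathbb E[\Xi^2\mid\mathcal G]\le C$ and $1/\gamma_k\le\lambda^2/\gamma_k^2$:
$$\mathbb E\,L(\widehat u_{\pi(k)},u_k)\le C\min\Big\{1,\ \mathbb E\rho^2+\frac{(\mathbb E|J^{(k)}|+\lambda^2)\,h}{\lambda^4\min(1,\alpha_k^2)}\Big\}.\tag{13}$$

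### B.5 Averaging over the Components

**Low rank.** Here $h=r$ and $\lambda^2\le n$, so (13) gives
$$\mathbb E\,L(\widehat U,U)\le\frac{Cd}{n\theta^4}+\frac C{n\theta^4}\sum_k(1+\alpha_k^{-2})\le C\Big(\frac d{n\theta^4}+\frac1{n\theta^6}\Big).$$
The loss is bounded, $r\theta^2\le1$, and $\min(1,y)\asymp\min\{1,\log(1+y)\}$. The risk is therefore at most $C\Psi(d)$.

**High rank.** Here $h=d$ and $\rho=0$. Put $\psi=d/(n\theta^4)$. If $\alpha_k<1$, then $\lambda^2\le4n$. For all values of $\alpha_k$, the right side of (13) is thus at most
$$\frac{Cd}{\lambda^2}+C\min\Big\{1,\ \frac{\psi\,e^{-\alpha_k^2/128}}{\alpha_k^2}\Big\}.$$
The last minimum is at most $128\log(1+\psi)/\alpha_k^2$. This is clear if $\alpha_k^2\le128\log(1+\psi)$. Otherwise it follows from
$$\psi e^{-\alpha_k^2/128}\le\frac{\psi}{1+\psi}\le\log(1+\psi).$$
Averaging over $k$ gives
$$\mathbb E\,L(\widehat U,U)\le C\Big(\frac d{n\theta^2}+\frac{\log(1+\psi)}{r\theta^2}\Big).$$
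Since $r\theta^2>1$ and the loss is bounded, the risk is again at most $C\Psi(d)$. ∎

## Appendix C. Proofs of the Corollaries

### C.1 Proof of Corollary 1

Both $s$ and $d$ equal $n^{a+o(1)}$.

If $g<\min\{1/3,(1-a)/2\}$, then $d/(n\theta^2)$, $d/(n\theta^4)$ and $1/(n\theta^6)$ all tend to zero. If $g<\min(b,1-a)$, then $d/(n\theta^2)\to0$, while $r\theta^2$ grows polynomially and the logarithm in $\Psi(d)$ is $O(\log n)$. In both cases $\Psi(d)\to0$.

Now let $g>g_{crit}$. If $g>1-a$, then $s/(n\theta^2)\to\infty$. Otherwise $g>b$, so $r\theta^2\to0$ while the logarithm in $\Psi(s)$ diverges. In both cases $\Psi(s)=1$ for large $n$. Theorem 1 gives both conclusions. ∎

### C.2 Proof of Corollary 2

a. Since $\theta\ge\beta$ and $d=O(\log p)$,
$$\theta^2\Psi(d)\le\frac dn+\frac d{n\beta^2}+\frac1{n\beta^4}=o(\beta^2).$$
By Theorem 1b and Markov's inequality, with probability tending to one, all entries of $\theta\widehat U$ are within less than $\beta/2$ of those of $\theta U$, up to column signs and order.

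b. Here $\theta\to0$, so the constructions of Sections A.3 and A.4 apply for large $n$. Passing to subsequences, we may assume either that $n\theta^6\to0$, or that $p\to\infty$ and $n\theta^4=o(\log p)$.

In the first case, take $\varphi=0$ and $\varphi=2/5$ in Section A.4. The two collections of supports differ. Both signals lie in $\Theta_\beta$, because $\sin(2/5)>1/3$. By (11), the total variation distance tends to zero.

In the second case, take $m=1$ and $B=e_i$ for $r<i\le p$ in Section A.3. These $N=p-r$ choices give distinct collections of supports, and all lie in $\Theta_\beta$. By (8), $\log(1+\chi^2)=o(\log N)$. Lemma 1 shows that the average probability of success tends to zero. ∎

## References

[1] A. Prasadan, R. R. Nadakuditi and D. Paul. Sparse equisigned PCA: algorithms and performance bounds in the noisy rank-1 setting. arXiv:1905.09369.

[2] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.

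[3] A. Birnbaum, I. M. Johnstone, B. Nadler and D. Paul. Minimax bounds for sparse PCA with noisy high-dimensional data. *Ann. Statist.* 41, 2013.

[4] V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41, 2013.

[5] T. T. Cai, Z. Ma and Y. Wu. Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41, 2013.

[6] T. T. Cai, Z. Ma and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* 161, 2015.

[7] T. T. Cai, H. Li and R. Ma. Optimal structured principal subspace estimation: metric entropy and minimax rates. arXiv:2002.07624.

[8] M. Charikar and L. Hu. Approximation algorithms for orthogonal non-negative matrix factorization. arXiv:2103.01398.

[9] K. Rohe and M. Zeng. Vintage factor analysis with varimax performs statistical inference. *J. R. Stat. Soc. B* 85, 2023.

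[10] X. Bing, X. He, D. Jin and Y. Zhang. Optimal vintage factor analysis with deflation varimax. arXiv:2310.10545.

[11] N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51, 2023.

[12] J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. *COLT*, 2020.

[13] E. Romanov, T. Bendory and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. *COLT*, 2022. arXiv:2202.07707.

[14] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer. The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.* 1, 2019.

[15] D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *ITCS*, 2013.

[16] J.-F. Cardoso. Source separation using higher order moments. *ICASSP*, 1989.

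[17] N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

[18] P. Massart. *Concentration Inequalities and Model Selection.* Springer, 2007.

[19] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[20] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
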